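# Decision Making under Cumulative Prospect Theory: Convergence of the ADMM without Assumptions on the Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Jiang, Shi, Xiao and Yan solve portfolio problems under cumulative prospect theory (CPT) by an alternating direction method of multipliers (ADMM). Their convergence theorem assumes that the multiplier increments are square summable. We remove this assumption for polyhedral constraints, allowing inverse S-shaped weights and the non-Lipschitz power utility. For almost every return matrix and every large fixed penalty $\sigma$, each run either converges linearly to a directionally stationary portfolio or is trapped within $O(1/\sigma)$ of a nonsmooth saddle. Traps occur on an open set of instances with the Tversky–Kahneman parameters, and the order $1/\sigma$ is attained. Pausing the multiplier update eliminates them: with the same subproblems and a large fixed penalty, the method then converges linearly from every initial point, for almost every return matrix. We also prove approximate stationarity for every return matrix.

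## 1 Introduction

Cumulative prospect theory (Tversky and Kahneman 1992) values a random outcome through its gains and losses relative to a reference point $B$. Its standard utility is
$$U(z)=-\mu(B-z)^\alpha\quad(z\le B),\qquad U(z)=(z-B)^\alpha\quad(z>B),\tag{1}$$
with $0<\alpha<1<\mu$. Outcomes are weighted by rank through inverse S-shaped functions $\omega_\pm$. Among $N$ equally likely scenarios, the $i$th smallest has weight $a_i=\omega_-(\frac iN)-\omega_-(\frac{i-1}N)$ if it is a loss, and $b_i=\omega_+(1-\frac{i-1}N)-\omega_+(1-\frac iN)$ if it is a gain. Given the returns $R\in\mathbb R^{N\times d}$ of $d$ assets, the investor solves
$$\min_{x\in\mathcal X}\ \Omega(Rx),\qquad \Omega(y)=-\sum_{i=1}^Nc_iU(y_{[i]}).\tag{2}$$
Here $y_{[i]}$ is the $i$th smallest entry of $y$, and $c_i$ equals $a_i$ if $y_{[i]}\le B$ and $b_i$ otherwise.

Cui et al. (2022) apply the ADMM to the splitting $y=Rx$. Their Theorem 1 states that every accumulation point satisfies
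$$0\in R^T\partial\Omega(Rx)+N_{\mathcal X}(x),\tag{3}$$
where $\partial$ is the Clarke subdifferential and $N_{\mathcal X}$ the normal cone. Besides conditions on the subproblem solutions, it requires a compact convex $\mathcal X$, a positive definite $R^TR$, and multipliers such that
$$\sup_k\|\lambda^k\|<\infty,\qquad\sum_k\|\lambda^{k+1}-\lambda^k\|^2<\infty.\tag{M}$$
Condition (M) is a property of the run, and it already asserts that the residual $y^k-Rx^k$ vanishes. We determine when it holds, what happens when it fails, and how to enforce it.

### 1.1 Related Work

Luxenberg et al. (2024) optimize a CPT model with monotonized weights by convex approximation. Xiao et al. (2023) extend the ADMM to rank-based losses and obtain an $O(\epsilon^{-2})$ complexity bound, again under (M). Their smoothed variant assumes bounded multipliers and a range condition.

Most analyses of nonconvex ADMM control the multipliers through a smooth block (Wang et al. 2019). Xie et al. (2026) prove local convergence for a smooth plus polyhedral convex objective under convex constraints. The closest global result is due to Lin et al. (2026). They dispense with (M) at a large fixed penalty, for Lipschitz and weakly convex terms satisfying a subtransversality condition. The function $\Omega$ is neither Lipschitz nor weakly convex: (1) has infinite slope at $B$, and each inequality $b_i<b_{i+1}$ creates a concave kink. Safeguarded augmented Lagrangian methods admit such functions (De Marchi et al. 2023), but they solve coupled subproblems and allow the penalty to diverge.

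Comparison with a continuous flow is a standard tool for locally Lipschitz functions. Davis et al. (2020) use it with vanishing steps, Josz and Lai (2023) with constant steps, and Atenas and Solodov (2026) treat splitting methods as subgradient schemes. Our Theorem 1 follows this strategy. Our genericity lemma is in the spirit of Drusvyatskiy et al. (2016), who perturb semialgebraic problems by tilts and shifts. Cycles of nonconvex Douglas–Rachford iterations appear in Bauschke and Noll (2014), and conditional multiplier updates in Conn et al. (1991) and Maia et al. (2024).

### 1.2 Main Contribution

We take $\mathcal X$ to be a polytope, and for the almost-everywhere statements we impose the budget constraint $\mathbf 1^Tx=1$. None of the four theorems assumes (M) or $R^TR\succ0$.

1. For every $R$, the unmodified ADMM with a large fixed penalty eventually stays near the stationary set (Theorem 1). The new tool is a descent lemma that needs no bound on subgradients.
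2. For almost every $R$, each run either converges linearly to a directionally stationary point or is trapped within $O(1/\sigma)$ of one nonsmooth saddle (Theorem 2).
3. With a rule that pauses the multiplier update, only the first alternative remains (Theorem 3). This gives linear convergence of the whole sequence, to a point satisfying a condition stronger than (3).
4. Condition (M) fails on an open set of instances for all large penalties (Theorem 4). The convergence theorem of Lin et al. therefore has no analogue for the unmodified ADMM under CPT, even generically.

Section 2 describes the stationary points. Section 3 analyzes the ADMM, Section 4 introduces pauses, Section 5 gives the counterexamples, and Section 6 concludes. Appendix A contains the proofs.

## 2 The Decision Making Problem under CPT

The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal X$ is a nonempty polytope, and $a_i,b_i>0$. The function $U$ is continuous with $U(B)=0$. Away from $B$ it is $C^2$ with $U'>0$, and $U'$ is bounded outside each neighborhood of $B$. The limits $U'(B^\pm)$ exist, and they are either both finite and positive or both infinite.

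This covers every utility allowed by Cui et al., normalized by $U(B)=0$. We call $y$ *singular* if $U'(B^\pm)=\infty$ and some $y_i=B$. We write $P=R\mathcal X$, and $\Pi$ for orthogonal projection. Positive constants $c,C$ may change from line to line and do not depend on the penalty or the run.

The hyperplanes $y_i=y_j$ and $y_i=B$ divide $\mathbb R^N$ into relatively open polyhedra, called *patterns*. The closures of the open patterns are *chambers*. On a chamber $D$ we have $\Omega(y)=-\sum_ic_i^DU(y_i)$ with constant weights. For nonsingular $y\in D$, let $g_D(y)=-(c_i^DU'(y_i))_i$, with derivatives at $B$ taken from the side of $D$. Then
$$\partial\Omega(y)=\operatorname{conv}\{g_D(y):D\ni y\}.$$
At singular points we set $\partial\Omega(y)=\emptyset$.

For $p\in P$, let $L(p)$ and $K(p)$ be the direction spaces of its pattern and of the smallest face of $P$ containing it. A *cell* is a nonempty intersection of a pattern with the relative interior of a face. The cell of $p$ has direction space $T(p)=L(p)\cap K(p)$.

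The function $\Omega$ is $C^2$ along each pattern, singular or not. We write $\nabla_L\Omega$ and $H$ for its gradient and Hessian along the pattern, and $\operatorname{grad}\Omega$ and $H_T$ for those along the cell. By polyhedrality, every chamber passing sufficiently near $p$ contains $p$, and
$$N_P(p')\subset N_P(p)\subset K(p)^\perp\qquad\text{for }p'\in P\text{ near }p.\tag{4}$$

**Definition 1.** A nonsingular $p\in P$ is *stationary* if some multiplier $\lambda\in N_P(p)$ satisfies $-\lambda\in\partial\Omega(p)$. It is *directionally stationary* (d-stationary) if also $\Omega'(p;p'-p)\ge0$ for all $p'\in P$. A singular $p\in P$ is *stationary* if $\operatorname{grad}\Omega(p)=0$ and $N_P(p)$ contains a nonzero $\lambda\ge0$ supported on $\{i:p_i=B\}$.

We use the same terms for portfolios $x\in\mathcal X$ with $Rx=p$, and write $\mathcal S\subset P$ for the stationary set. At nonsingular points, stationarity is exactly (3). At singular points it includes a Fritz John condition: no feasible portfolio turns all the scenarios at $B$ into gains. A nonsingular stationary point that is not d-stationary is a *nonsmooth saddle*.

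Part (a) of the next lemma is an elementary form of the projection formula of Bolte et al. (2007).

**Lemma 1.** Let $p\in P$ and $L=L(p)$.

(a) As $y\to p$, uniformly in $g\in\partial\Omega(y)$,
$$\Pi_Lg=\nabla_L\Omega(p)+H\Pi_L(y-p)+o(\|y-p\|)+O(\operatorname{dist}(y-p,L)).$$

(b) For $\nu=1,2,\dots$, let $-\lambda_\nu$ be a convex combination of subgradients taken within distance $o(1)$ of $p$. If $\operatorname{dist}(\lambda_\nu,N_P(p))\to0$, then $p\in\mathcal S$.

A stationary point $p^*$ with spaces $L,K,T$ is *nondegenerate* if it is nonsingular and has a multiplier $\lambda^*$ for which the following hold.

- **(N1)** $L+K=\mathbb R^N$, and exactly one $x^*\in\mathcal X$ satisfies $Rx^*=p^*$.
- **(N2)** $H_T$ is invertible on $T$.
- **(N3)** $\Pi_{K'}\lambda^*\ne0$ whenever $K'\ne K$ is the direction space of a face containing $p^*$.
- **(N4)** $\Pi_{L'}(g_D(p^*)+\lambda^*)\ne0$ whenever $L'\ne L$ is the direction space of a pattern with $p^*$ in its closure, and the chamber $D$ contains that pattern.

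By (N1), $\lambda^*$ is the only vector of $K^\perp$ with $\Pi_L\lambda^*=-\nabla_L\Omega(p^*)$. We call $R$ *generic* if every stationary point is nondegenerate.

**Lemma 2.** If $\mathcal X\subset\{\mathbf 1^Tx=1\}$, then Lebesgue almost every $R$ is generic. For generic $R$, the set $\mathcal S$ is finite, and each of its points is an isolated zero of $\operatorname{grad}\Omega$ in $P$.

## 3 The ADMM Algorithm

Fix a penalty $\sigma>0$ and put $\tau=1/\sigma$.

**Algorithm 1** (Cui et al. 2022). From any $(y^0,\lambda^0)$, repeat:

1. Choose $x^{k+1}\in\mathcal X$ with $p^{k+1}:=Rx^{k+1}=\Pi_P(y^k+\tau\lambda^k)$.
2. Put $w^{k+1}=p^{k+1}-\tau\lambda^k$. Obtain $y^{k+1}$ by minimizing $\Phi(y)=\Omega(y)+\frac\sigma2\|y-w^{k+1}\|^2$, exactly or approximately.
3. Set $\lambda^{k+1}=\lambda^k+\sigma(y^{k+1}-p^{k+1})$.

We assume the following of every run.

**Assumption 2.** Step 2 returns a point with $\sigma(w^{k+1}-y^{k+1})\in\partial\Omega(y^{k+1})$. If $U'(B^\pm)=\infty$, it also satisfies $\Phi(y^{k+1})\le\Phi(w^{k+1})$.

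For finite slopes this is weaker than Assumption 3 of Cui et al. For infinite slopes it replaces their comparison with $\Phi(y^k)$ by one with $\Phi(w^{k+1})$.

A global minimizer of $\Phi$ is nonsingular, since otherwise raising its entries at $B$ would lower $\Phi$. It therefore satisfies Assumption 2. We call a run *exact* if it uses global minimizers, which the dynamic program of Cui et al. computes.

Put $n^{k+1}=\lambda^k+\sigma(y^k-p^{k+1})$. The three steps give
$$y^{k+1}-y^k=\tau(\lambda^{k+1}-n^{k+1}),\qquad-\lambda^{k+1}\in\partial\Omega(y^{k+1}),\qquad n^{k+1}\in N_P(p^{k+1}).\tag{5}$$
The boundedness part of (M) is automatic.

**Lemma 3.** There is a nonincreasing function $r_\sigma$, with $\sigma r_\sigma^2\to0$ as $\sigma\to\infty$, such that $\|y^k-w^k\|\le r_\sigma$ and $\tau\|\lambda^k\|\le r_\sigma$ for $k\ge1$. For $k\ge2$,
$$\|y^k-p^k\|\le2r_\sigma,\qquad\|p^{k+1}-p^k\|\le3r_\sigma,\qquad\|y^{k+1}-y^k\|\le7r_\sigma.$$
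These bounds persist if any multiplier updates after the first are skipped.

### 3.1 Arbitrary Return Matrices

Relation (5) resembles a discretized subgradient flow, but its velocities are unbounded near singular points. The next lemma uses only their components along cells. In it, $T(p)$ and $\operatorname{grad}$ refer to the given partition.

**Lemma 4.** Let a closed set $Q\subset\mathbb R^N$ be partitioned into finitely many relatively open polyhedral cells. Suppose each point has a neighborhood that meets, besides its own cell, only cells of larger dimension. Let $F:\mathbb R^N\to\mathbb R$ be continuous, and $C^1$ on each cell. Let $\tau_\nu\to0^+$, and let the sequences $(y_\nu^k)_{k\ge0}$ lie in a common bounded set and satisfy:

- **(H1)** $\sup_k\{\operatorname{dist}(y_\nu^k,Q)+\|y_\nu^{k+1}-y_\nu^k\|\}\to0$.
- **(H2)** For each $p\in Q$ and $\epsilon>0$ there is a neighborhood $W$ of $p$ such that, for large $\nu$ and all $y_\nu^k\in W$,
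$$\|\tau_\nu^{-1}\Pi_{T(p)}(y_\nu^{k+1}-y_\nu^k)+\operatorname{grad}F(p)\|\le\epsilon.$$

For arbitrary indices $k_\nu$, let $Y_\nu$ be the piecewise linear curve with $Y_\nu(j\tau_\nu)=y_\nu^{k_\nu+j}$.

(a) Every subsequence of $(Y_\nu)$ has a further subsequence converging uniformly on $[0,1]$ to a continuous *limit curve* $Y$ in $Q$.

(b) The function $F\circ Y$ is nonincreasing. If it is constant on an interval of positive length, then $Y$ is constant there and equals a zero of $\operatorname{grad}F$. We call this value of $Y$ a *rest point*.

(c) Let $Z$ be the set of rest points of all limit curves. If $F(Z)$ has empty interior, then, as $\nu\to\infty$,
$$\sup_{k\le l}\,[F(y_\nu^l)-F(y_\nu^k)]\to0,\qquad\limsup_{k\to\infty}\operatorname{dist}(y_\nu^k,Z)\to0.$$

**Theorem 1.** Suppose that $U$ is $C^d$ away from $B$, or that $R$ is generic. For each $\epsilon>0$ there is $\bar\sigma$ such that every run of Algorithm 1 with $\sigma\ge\bar\sigma$ satisfies the following.

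(a) $\Omega(y^l)\le\Omega(y^k)+\epsilon$ whenever $2\le k\le l$.

(b) For all large $k$, $x^k$ is within $\epsilon$ of a stationary portfolio and $y^k$ is within $\epsilon$ of $\mathcal S$.

For the power and exponential utilities this holds for every $R$, including markets with a riskless asset or with $d>N$.

### 3.2 Almost Every Return Matrix

Near a d-stationary point we modify the classical Douglas–Rachford distance (Eckstein and Bertsekas 1992) by reversing its sign in the directions of negative curvature.

**Lemma 5.** Let $p^*$ be nondegenerate and d-stationary. Let $\Pi_-$ project onto the negative spectral subspace of $H_T$, and put
$$J=I-2\Pi_-,\quad e^k=y^k-p^*,\quad u^k=\tau(\lambda^k-\lambda^*),\quad V_k=\langle e^k-u^k,J(e^k-u^k)\rangle.$$
There are $\rho,c>0$ such that, for large $\sigma$ and every $k\ge2$ with $\|e^k\|\le\rho$,
$$V_k-V_{k+1}\ge c\tau(\|e^k\|^2+\|u^k\|^2).$$

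The lemma does not require $\lambda^k$ to be near $\lambda^*$. We also record what the argument of Cui et al. yields for exact runs.

**Lemma 6.** Let an exact run, with any $\sigma>0$, satisfy (M). Then $p^{k+1}-p^k\to0$ and $y^k-p^k\to0$. At each accumulation point $(\bar p,\bar\lambda)$ of $(p^k,\lambda^k)$, the point $\bar p$ is d-stationary and $\Omega'(\bar p;h)\ge-\langle\bar\lambda,h\rangle$ for all $h\in\mathbb R^N$.

**Theorem 2.** Let $R$ be generic. There are $\bar\sigma,c,C>0$ with the following property. For every run of Algorithm 1 with $\sigma\ge\bar\sigma$, there is a stationary portfolio $x^*$, with multiplier $\lambda^*$, for which one of two alternatives holds.

(i) The portfolio $x^*$ is d-stationary, and
$$\|x^k-x^*\|+\|y^k-Rx^*\|+\|\lambda^k-\lambda^*\|=O\big((1-c/\sigma)^k\big).$$
In particular, (M) holds. The implied constant may depend on the run.

(ii) The portfolio $x^*$ is a nonsmooth saddle, and
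$$\limsup_{k\to\infty}\big(\|x^k-x^*\|+\|y^k-Rx^*\|\big)\le C/\sigma.$$
If the run is exact, (M) fails.

## 4 Pausing the Multiplier Update

By Theorem 2, an exact run is trapped precisely when the series in (M) diverges. We therefore monitor that series.

**Algorithm 2.** Choose $\sigma>0$, a threshold $\beta>0$ and $(y^0,\lambda^0)$. Solve all subproblems globally.

1. *Stage.* Run Algorithm 1 until the sum of $\|\lambda^{k+1}-\lambda^k\|^2$ over the current stage exceeds $\beta$.
2. *Pause.* Keep the multiplier fixed and repeat Steps 1 and 2 of Algorithm 1, at least twice, until $\|p^{k+1}-p^k\|\le\sigma^{-2}$.
3. Double $\beta$ and start a new stage from the current iterate.

**Theorem 3.** Let $R$ be generic. There is $\bar\sigma$ such that, for every $\sigma\ge\bar\sigma$, every $\beta>0$ and every initial point, Algorithm 2 skips only finitely many multiplier updates. Its iterates converge linearly to a d-stationary portfolio, as in Theorem 2(i).

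The threshold $\bar\sigma$ is not explicit, but the following variant does not need it.

**Corollary 1.** Change Step 3 of Algorithm 2 to double $\sigma$ and multiply $\beta$ by 16, starting from any $\sigma,\beta>0$. For every $R$, one of the following holds.

(a) There are finitely many pauses, and every accumulation point of $(x^k)$ is d-stationary.

(b) There are infinitely many pauses, and every accumulation point of the portfolios at their ends is stationary.

For generic $R$, case (a) holds and $(x^k)$ converges.

## 5 Examples of Nonconvergence

Take $N=4$ and the Tversky–Kahneman function $\omega_+(t)=t^\gamma/(t^\gamma+(1-t)^\gamma)^{1/\gamma}$ with $\gamma=0.61$. Then $(b_1,\dots,b_4)\approx(0.432,0.148,0.130,0.291)$, so
$$b_3<b_2<b_4,\qquad 4b_4>b_1+b_2+b_3+b_4.\tag{6}$$

**Theorem 4.** Let $N=4$, let (6) hold, and let $\mathcal X$ be the unit simplex. Consider exact runs.

(a) For $d=3$ there are $\sigma_0$ and a nonempty open set of matrices $R$, all with $R^TR\succ0$, with the following property. For each $\sigma\ge\sigma_0$, Algorithm 1 has a cycle of period two that attracts a nonempty open set of initial points, and (M) fails on these runs. For generic $R$ in this set and large $\sigma$, these runs are infinitely often at distance at least $c/\sigma$ from every stationary portfolio.

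(b) Let $d=2$. Suppose one asset pays $r_f>B$ in all scenarios and the other has all its returns in $(B,r_f)$. Then (M) fails for every $\sigma$ and every initial point, and Algorithm 2 pauses infinitely often.

Part (a) shows that alternative (ii) of Theorem 2 occurs and that its order is sharp. Part (b) shows that Theorem 3 cannot hold for every $R$.

## 6 Conclusion

For almost every fully invested CPT problem on a polytope, the ADMM with a large fixed penalty converges linearly unless a nonsmooth saddle traps it. Such traps persist under perturbation of the data, and finitely many pauses remove them. Our results do not cover nonpolyhedral constraints, and a d-stationary limit may still be a saddle along its cell.

## Appendix A Proofs

We use two classical results. Sard's theorem states that the critical values of a $C^r$ map from an $m$-manifold to $\mathbb R^n$ form a null set if $r\ge\max(1,m-n+1)$. The bound of Hoffman (1952) gives
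$$\operatorname{dist}(x,\{x'\in\mathcal X:Rx'=p\})\le C\|Rx-p\|\qquad(x\in\mathcal X,\ p\in P).$$
It converts each estimate for $p^k$ below into the stated estimate for $x^k$.

### A.1 Proof of Lemma 1

(a) The space $L$ is spanned by the indicators of the sets $A=\{i:p_i=z\}$ with $z\ne B$. Such a set occupies the same ranks in every chamber $D\ni p$. Hence $c_A=\sum_{i\in A}c_i^D$ does not depend on $D$, and
$$\langle g_D(y),\mathbf 1_A\rangle=-c_AU'(z)-U''(z)\sum_{i\in A}c_i^D(y_i-z)+o(\|y-p\|).$$
Replacing each $y_i$ by the mean over $A$ costs $O(\operatorname{dist}(y-p,L))$. Taking convex combinations proves (a).

(b) If $p$ is nonsingular, then $\lambda_\nu$ is bounded, and any accumulation point is a multiplier. If $p$ is singular, then (a) and (4) give $\operatorname{grad}\Omega(p)=-\lim\Pi_{T(p)}\lambda_\nu=0$. The entries of $\lambda_\nu$ with $p_i=B$ tend to $+\infty$ and the others are bounded. Any accumulation point of $\lambda_\nu/\|\lambda_\nu\|$ is the required normal vector. ∎

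### A.2 Proof of Lemma 2

Fix faces $G\subset G'$ of $\mathcal X$, with direction spaces $E,E'$. Fix patterns $S\subset\overline{S'}$, with direction spaces $L,L'$ and $S$ nonsingular, and a chamber $D\supset S'$. For $x\in\operatorname{ri}G$, $y\in S$ and $\lambda\ne0$, define the $C^1$ map
$$\Psi(x,y,\lambda,R)=\big(y-Rx,\ \Pi_{E'}R^T\lambda,\ \Pi_{L'}(g_D(y)+\lambda)\big)\in\mathbb R^N\times E'\times L'.$$
The budget constraint gives $x\notin E'$, so a variation of $R$ can be prescribed independently on $x$ and on $E'$. Since $\lambda\ne0$, such variations move the first two components arbitrarily and fix the third. Variations of $\lambda$ move the third arbitrarily. Thus $\Psi^{-1}(0)$ is a $C^1$ manifold of dimension
$$Nd-(\dim E'-\dim E)-(\dim L'-\dim L).$$
Apply Sard's theorem to its projection onto $R$. For almost every $R$, the map $\Psi(\cdot,R)$ has no zero unless $G'=G$ and $S'=S$, and in that case its Jacobian is invertible at each zero.

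For singular $S$, apply the same argument to $(y-Rx,\Pi_ER^T\lambda,\Pi_L\lambda)$. At a zero, the Jacobian annihilates $(0,0,\lambda)$. Hence almost every $R$ admits no zero. Discard these finitely many null sets.

Let $p^*\in\mathcal S$, and let $G$ be the preimage in $\mathcal X$ of the smallest face containing $p^*$. Then $RE=K$, and $p^*=Rx^*$ for some $x^*\in\operatorname{ri}G$. The preceding paragraph shows that $p^*$ is nonsingular. Its multiplier has positive entries, so the absence of zeros for $(G',S')\ne(G,S)$ gives (N3) and (N4).

Invertibility of the Jacobian says that the system
$$\dot y=R\dot x,\qquad H\dot y+\Pi_L\dot\lambda=0,\qquad(\dot x,\dot y,\dot\lambda)\in E\times L\times K^\perp$$
has only the zero solution. Thus $L^\perp\cap K^\perp=\{0\}$ and $R$ is injective on $E$, which gives (N1). If $\dot y\in T$ and $H_T\dot y=0$, then $H\dot y\in L^\perp+K^\perp$, so $\dot y$ extends to a solution. This proves (N2).

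Now let $R$ be generic and $p^*\in\mathcal S$. Consider another cell with $p^*$ in its closure, with spaces $L',K',T'$, contained in a chamber $D$. We claim that
$$\Pi_{T'}g_D(p^*)\ne0.\tag{7}$$
Otherwise $g_D(p^*)+\lambda'\in L'^\perp$ for some $\lambda'\in K'^\perp$. Since $L\subset L'$ and $K\subset K'$, (N1) forces $\lambda'=\lambda^*$, contrary to (N3) or (N4).

By (7) and (N2), $p^*$ is an isolated zero of $\operatorname{grad}\Omega$. Every stationary point is such a zero, and $\mathcal S$ is closed by Lemma 1(b) and (4). Hence $\mathcal S$ is finite. ∎

### A.3 Proof of Lemma 3

If the slopes at $B$ are finite, all subgradients are bounded and we take $r_\sigma=C/\sigma$. Otherwise, note that $\Omega$ is uniformly continuous. For each $\epsilon>0$, its modulus of continuity therefore satisfies $\varpi(r)\le\epsilon+C_\epsilon r$. Put $r_\sigma=\sup\{r:\sigma r^2/2\le\varpi(r)\}$. Assumption 2 gives $\|y^k-w^k\|\le r_\sigma$, and $\sigma r_\sigma^2\le4\epsilon+4C_\epsilon^2/\sigma$.

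Each multiplier update gives $\tau\lambda^k=y^k-w^k$. The remaining bounds follow from
$$y^k-p^k=y^k-w^k-\tau\lambda^{k-1},\qquad\|p^{k+1}-p^k\|\le\|y^k+\tau\lambda^k-p^k\|.\qquad∎$$

### A.4 Proof of Lemma 4

(a) By the Arzelà–Ascoli theorem, it suffices to prove equicontinuity. Suppose that, along a subsequence, there are intervals $I_\nu$ of vanishing length with $\operatorname{diam}Y_\nu(I_\nu)\ge\epsilon$. We may assume that these images converge in Hausdorff distance to a compact set $A\subset Q$.

Choose $p\in A$ whose cell $M$ has the largest dimension. For small $\rho<\epsilon/2$, all points of $A$ within $\rho$ of $p$ lie in $M$, and (H2) holds with tolerance 1 within $2\rho$ of $p$.

Each $Y_\nu|_{I_\nu}$ has a subarc in the closed $\rho$-ball that joins a point tending to $p$ to the boundary sphere. Let $p'$ be an accumulation point of the endpoints on the sphere. Then $p'\in M$, so
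$$\rho=\|\Pi_{T(p)}(p'-p)\|\le(\|\operatorname{grad}F(p)\|+1)\lim|I_\nu|=0,$$
a contradiction.

(b) By (H2), for each $t_0$ the curve $\Pi_{T(Y(t_0))}Y$ is Lipschitz near $t_0$, and its derivative at $t_0$ is $-\operatorname{grad}F(Y(t_0))$.

Let $\phi$ be continuous, and $C^1$ on each cell. Suppose that $\theta(t)=\langle\operatorname{grad}\phi,\operatorname{grad}F\rangle(Y(t))$ is nonnegative almost everywhere on a closed interval $I_0$. We claim that
$$\phi(Y(t_1))-\phi(Y(t_2))=\int_{t_1}^{t_2}\theta(t)\,dt\qquad(t_1<t_2\text{ in }I_0).\tag{8}$$
Let $\mathcal B$ be the closed set of times having no neighborhood in $I_0$ on which (8) holds for all pairs. By additivity, continuity and monotone convergence, (8) holds whenever $(t_1,t_2)\cap\mathcal B=\emptyset$.

Suppose $\mathcal B\ne\emptyset$. Choose $t_0\in\mathcal B$ for which the cell $M$ of $Y(t_0)$ has the largest dimension. Then $Y(t)\in M$ for all $t\in\mathcal B$ near $t_0$. Near $t_0$, the function $\chi(t)=\phi(\Pi_{\operatorname{aff}M}Y(t))$ is Lipschitz, and on $\mathcal B$ it satisfies $\chi=\phi\circ Y$ and $\chi'=-\theta$.

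For $t_1<t_2$ in $\mathcal B$ near $t_0$, let $(s_j,s_j')$ be the components of $[t_1,t_2]\setminus\mathcal B$. Then
$$\chi(t_1)-\chi(t_2)=\int_{\mathcal B\cap[t_1,t_2]}\theta+\sum_j\big(\chi(s_j)-\chi(s_j')\big)=\int_{t_1}^{t_2}\theta.$$
Any other interval near $t_0$ either misses $\mathcal B$ or can be split at its first and last points in $\mathcal B$. So (8) holds near $t_0$, a contradiction. This proves the claim.

Taking $\phi=F$ gives monotonicity. If $F\circ Y$ is constant on an interval, then $\operatorname{grad}F(Y)=0$ almost everywhere there. Applying (8) to the coordinate functions shows that $Y$ is constant there.

(c) Suppose that, along a subsequence, $k_\nu<l_\nu$ and $\lim F(y_\nu^{k_\nu})<\lim F(y_\nu^{l_\nu})$. Choose $v\notin F(Z)$ strictly between these limits. Let $m_\nu$ be the last index before $l_\nu$ with $F(y_\nu^{m_\nu})\le v$.

A limit curve started at $m_\nu$ has $F(Y(0))=v$. By (b), $F\circ Y\le v$ and $F(Y(1))<v$. For large $\nu$, the index $m_\nu+\lfloor1/\tau_\nu\rfloor$ therefore precedes $l_\nu$ and has value below $v$. This contradicts the choice of $m_\nu$ and proves the first limit.

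Next choose $j_\nu$ with $F(y_\nu^{j_\nu})\le\inf_kF(y_\nu^k)+1/\nu$. By the first limit, $F$ is constant along every limit curve started at indices $k_\nu\ge j_\nu$. By (b), such a curve starts in $Z$. This proves the second limit. ∎

### A.5 Proof of Theorem 1

Take any runs with $\sigma_\nu\to\infty$, and discard the iterates $k=0,1$. We apply Lemma 4 with $Q=P$ and $F=\Omega$. Lemma 3 gives (H1). Near $p$, relations (4) and (5) give $\sigma\Pi_{T(p)}(y^{k+1}-y^k)=\Pi_{T(p)}\lambda^{k+1}$, so Lemma 1(a) gives (H2).

Suppose a limit curve equals $p$ on an interval of positive length, and average (5) over the corresponding iterations. The averages of $\lambda^k$ and $n^k$ differ by $o(1)$, and the latter lies in $N_P(p)$. By Lemma 1(b), $p\in\mathcal S$. Thus $Z\subset\mathcal S$.

If $R$ is generic, $\mathcal S$ is finite. If $U$ is $C^d$ away from $B$, then $\Omega(Z)$ is null by Sard's theorem, because cells have dimension at most $d$. In both cases Lemma 4(c) applies. Since the runs were arbitrary, the theorem follows. ∎

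### A.6 Proof of Lemma 5

*Step 1: linear growth.* Put $\psi(h)=\Omega'(p^*;h)+\langle\lambda^*,h\rangle$. This function is invariant under translation by $L$, and it is nonnegative on $K$ by d-stationarity. By (N1), $\psi\ge0$ everywhere.

Suppose $\psi(h)=0$ with $h\notin L$. Let $L'$ be the direction space of the pattern of $p^*+\epsilon h$ for small $\epsilon>0$. Near $h$ in $L'$, the function $\psi$ is linear and nonnegative, so it vanishes there. This contradicts (N4). Similarly, (N3) shows that on the cone generated by $P-p^*$, the nonnegative function $-\langle\lambda^*,\cdot\rangle$ vanishes only on $K$. Homogeneity now gives
$$\psi(h)\ge c\operatorname{dist}(h,L),\qquad-\langle\lambda^*,p-p^*\rangle\ge c\operatorname{dist}(p-p^*,K)\quad(p\in P).\tag{9}$$

*Step 2: an identity.* Write $e=e^k$, $u=u^k$ and $g=-\lambda^k$, and put
$$\Delta=p^{k+1}-y^k,\qquad q=e+\Delta=p^{k+1}-p^*,\qquad m=u-\Delta=\tau(n^{k+1}-\lambda^*).$$
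Then $e^{k+1}-u^{k+1}=e-u+\Delta$. Expanding gives
$$V_k-V_{k+1}=-2\langle u,Je\rangle+2\langle m,Jq\rangle+\langle\Delta,J\Delta\rangle.$$
By Lemma 3, $\|q\|\le\rho+5r_\sigma$, so (4) gives $m\perp K$. Hence $Jm=m$ and $\Pi_-\Delta=\Pi_-u$. It follows that
$$V_k-V_{k+1}=2\tau\langle g+\lambda^*,Je\rangle+2\langle m,q\rangle+\|\Delta\|^2-2\|\Pi_-u\|^2.\tag{10}$$

*Step 3: estimates.* Since $\langle n^{k+1},q\rangle\ge0$, (9) gives $\langle m,q\rangle\ge c\tau\operatorname{dist}(q,K)$. Lemma 1(a) gives $\|\Pi_-u\|\le\|\Pi_Lu\|\le C\tau\|e\|$.

Put $t=\Pi_Te$, $s=e-t$ and $h=\Pi_{L^\perp}e$. Every chamber $D\ni y^k$ satisfies $\langle g_D(p^*)+\lambda^*,h\rangle=\psi(h)$. For small $\rho$, continuity of $g_D$ and (9) give $\langle g+\lambda^*,h\rangle\ge c\|h\|$. Moreover, $Je-h=Jt+(s-h)\in L$, and Lemma 1(a) gives
$$\Pi_L(g+\lambda^*)=Ht+o(\|e\|)+O(\|s\|).$$
By (N2) and the choice of $J$, $\langle Ht,Jt\rangle\ge c\|t\|^2$. Young's inequality therefore yields
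$$\langle g+\lambda^*,Je\rangle\ge c\|h\|+c\|e\|^2-C\|s\|^2.$$
Since $T=L\cap K$, we have $\|s\|\le C(\|h\|+\operatorname{dist}(q,K)+\|\Delta\|)$.

Insert these estimates in (10). For small $\rho$ and $\tau$, the terms linear in $\|h\|$ and $\operatorname{dist}(q,K)$ absorb their squares, and
$$V_k-V_{k+1}\ge c\tau\|e\|^2+\tfrac12\|\Delta\|^2.$$
Finally $\Pi_Ku=\Pi_K\Delta$, so (N1) gives $\|u\|\le C(\|\Pi_Lu\|+\|\Pi_Ku\|)\le C(\tau\|e\|+\|\Delta\|)$. ∎

### A.7 Proof of Lemma 6

The augmented Lagrangian $\Omega(y)+\langle\lambda,y-p\rangle+\frac\sigma2\|y-p\|^2$ is bounded along the run. Step 1 lowers it by at least $\frac\sigma2\|p^{k+1}-p^k\|^2$, Step 2 does not raise it, and Step 3 raises it by $\tau\|\lambda^{k+1}-\lambda^k\|^2$. Thus (M) gives $p^{k+1}-p^k\to0$ and $y^k-p^k\to0$.

By (5), $\bar\lambda\in N_P(\bar p)$. Passing to the limit in Step 2 shows that $\bar p$ minimizes $\Omega+\frac\sigma2\|\cdot-\bar p+\tau\bar\lambda\|^2$. Hence $\bar p$ is nonsingular, $-\bar\lambda\in\partial\Omega(\bar p)$, and $\Omega'(\bar p;h)\ge-\langle\bar\lambda,h\rangle$. The right side is nonnegative for $h\in P-\bar p$. ∎

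### A.8 Proof of Theorem 2

The set $\mathcal S$ is finite and the steps are at most $7r_\sigma$. By Theorem 1, for large $\sigma$ each run eventually stays near a single $p^*\in\mathcal S$. Moreover, $\limsup_k\|y^k-p^*\|\to0$ as $\sigma\to\infty$, uniformly over runs.

*Case 1: $p^*$ is d-stationary.* Lemma 5 applies for all large $k$. Since $V_k$ is bounded, $(e^k,u^k)\to0$, and so $V_k$ eventually decreases to 0. As $V_k\le2(\|e^k\|^2+\|u^k\|^2)$, we obtain
$$V_{k+1}\le(1-c\tau/2)V_k,\qquad c\tau(\|e^k\|^2+\|u^k\|^2)\le V_k.$$
Together with $p^k=y^k-u^k+u^{k-1}$, this proves (i).

*Case 2: $p^*$ is not d-stationary.* For exact runs, (M) fails by Lemma 6. It remains to bound $t^k=\Pi_T(y^k-p^*)$ and $s^k=\Pi_{T^\perp}(y^k-p^*)$. Subgradients are bounded near $p^*$, so the estimates of Lemma 3 eventually hold with $C\tau$ in place of $r_\sigma$.

We first show that $\limsup_k\|s^k\|\le C\tau$ for large $\sigma$. Otherwise there are runs near $p^*$ with $\tau_\nu\to0$ and $\rho_\nu/\tau_\nu\to\infty$, where $\rho_\nu=\limsup_k\|s_\nu^k\|$. Discard initial segments so that the improved estimates hold, $\|s_\nu^k\|\le2\rho_\nu$, and $\sup_k\|y_\nu^k-p^*\|\to0$. We apply Lemma 4 to $\hat y_\nu^k=s_\nu^k/\rho_\nu$, with step $\tau_\nu/\rho_\nu$ and
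$$Q=\operatorname{cone}(P-p^*)\cap T^\perp,\qquad F=\Omega'(p^*;\cdot).$$

Partition $Q$ according to the cell of $P$ containing $p^*+\epsilon h$ for small $\epsilon>0$. If that cell has space $T'$ and lies in the chamber $D$, then the cell of $h$ has space $T'\cap T^\perp$. Since $\Pi_Tg_D(p^*)=0$, we have $\operatorname{grad}F(h)=\Pi_{T'}g_D(p^*)$. By (7), this vanishes only at $h=0$.

The points $\Pi_{T^\perp}(p_\nu^k-p^*)/\rho_\nu$ lie in $Q$, so the improved estimates give (H1). For (H2), note that the cones generated by $P-p^*$ and by $D-p^*$ are invariant under $T$. If $\hat y_\nu^k$ is near $h$ and $\nu$ is large, it follows that $n_\nu^{k+1}\perp T'$, and that every chamber containing $y_\nu^{k+1}$ contains $p^*+\epsilon h$. Also $g_D(y_\nu^{k+1})\to g_D(p^*)$ uniformly. Projecting (5) onto $T'\cap T^\perp$ gives (H2).

Lemma 4(c) now yields $\limsup_k\|\hat y_\nu^k\|\to0$. This quantity equals 1, a contradiction.

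Finally, project (5) onto $T$ and use Lemma 1(a):
$$(I+\tau H_T)t^k=t^{k-1}-\tau\xi^k,\qquad\|\xi^k\|\le C\|s^k\|+o(\|t^k\|).$$
Let $v$ be a unit eigenvector of $H_T$ with eigenvalue $\kappa\ne0$, and put $A=\limsup_k|\langle t^k,v\rangle|$. For small $\tau$ we get $|(1+\tau\kappa)A-A|\le\tau\limsup_k\|\xi^k\|$. Hence $\limsup_k\|t^k\|\le C\limsup_k\|\xi^k\|$. For large $\sigma$ the term $o(\|t^k\|)$ is absorbed, which gives $\limsup_k\|t^k\|\le C\tau$ and proves (ii). ∎

### A.9 Proof of Theorem 3

Here $o(1)$ refers to $\sigma\to\infty$, uniformly over runs.

*Step 1: each pause ends, and raises $\Omega$ by at most $o(1)$.* Let $\lambda$ be the frozen multiplier. During the pause,
$$\Lambda_k=\Omega(y^k)+\tfrac\sigma2\|y^k-p^k+\tau\lambda\|^2$$
is bounded below and decreases by at least $\frac\sigma2\|p^{k+1}-p^k\|^2$ per iteration. So the pause ends. By Lemma 3, its first step is $o(1)$, and its iterates satisfy $0\le\Lambda_k-\Omega(y^k)\le\sigma r_\sigma^2/2=o(1)$.

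*Step 2: each pause ends within $o(1)$ of a d-stationary point.* Let $k,k+1$ be its last two iterates, and put $\tilde\lambda=\lambda+\sigma(y^k-p^k)$. Optimality of $y^k$ and the stopping rule give
$$-\tilde\lambda\in\partial\Omega(y^k),\qquad\Omega'(y^k;h)\ge-\langle\tilde\lambda,h\rangle\ \text{ for all }h,\qquad\|\tilde\lambda-n^{k+1}\|\le\tau.$$
Take a sequence of pauses with $\sigma\to\infty$ and $y^k\to p^*$. By Lemma 1(b) and (4), $p^*$ is stationary. It is therefore nondegenerate, and $\tilde\lambda\to\lambda^*$.

Along a subsequence, the points $y^k$ lie in one pattern, with space $L'$, inside a chamber $D$. Using the directions $\pm h\in L'$ gives $\Pi_{L'}(g_D(y^k)+\tilde\lambda)=0$. In the limit, (N4) forces this pattern to be that of $p^*$. Consequently $\Omega'(y^k;h)\to\Omega'(p^*;h)$ for every $h$, and $p^*$ is d-stationary.

*Step 3: leaving a d-stationary point lowers $\Omega$.* Fix $\rho$ so that, at each d-stationary $p^*$, Lemma 5 applies and the closed $\rho$-ball contains no other zero of $\operatorname{grad}\Omega$. We claim that there is $\eta>0$ such that, for large $\sigma$, every run of Algorithm 1 has the following property. If $2\le k<l\le m$, $\|y^k-p^*\|\le\eta$ and $\|y^l-p^*\|>\rho$, then $\Omega(y^m)\le\Omega(p^*)-\eta$.

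Otherwise take counterexamples with $\eta\to0$ and $\sigma\to\infty$. Start a limit curve $Y$ at the first exit from the $\rho/2$-ball after $k$. By Theorem 1(a), $\Omega(Y(0))\le\Omega(p^*)$. For small $t>0$, the arc $Y([0,t])$ lies in the open $\rho$-ball, so the index $l$ comes after time $t$. Since $Y(0)$ is not a rest point, $\Omega(Y(t))<\Omega(p^*)$. Theorem 1(a) gives $\limsup\Omega(y^m)\le\Omega(Y(t))$, a contradiction.

*Step 4: there are finitely many pauses.* Fix a large $\sigma$ and suppose there are infinitely many. Let $p_j^*$ be the d-stationary point near which pause $j$ ends. The next stage is an initial segment of a run of Algorithm 1, and its first two steps are $o(1)$ by Lemma 3.

Theorem 1(a) and Step 1 give $\Omega(p_{j+1}^*)\le\Omega(p_j^*)+o(1)$. As $\mathcal S$ is finite, this implies $\Omega(p_{j+1}^*)\le\Omega(p_j^*)$. By Step 3, the inequality is strict if the stage leaves the $\rho$-ball about $p_j^*$. Hence all but finitely many stages stay in their balls.

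In such a stage $V_k$ and $u^k$ are bounded by a constant, so Lemma 5 gives $\sum\|u^k\|^2\le C\sigma$. Therefore
$$\sum\|\lambda^{k+1}-\lambda^k\|^2\le C\sigma^3\tag{11}$$
over the stage. Since $\beta\to\infty$, some stage never ends, a contradiction.

The last stage is thus an exact run of Algorithm 1 satisfying (M), and Theorem 2 places it in alternative (i). ∎

### A.10 Proof of Corollary 1

Each pause ends, as in Step 1 of A.9. If there are finitely many, Lemma 6 gives (a). Otherwise $\sigma\to\infty$, and the bounds of Lemma 3 hold with $r_{\sigma/2}$, also across changes of penalty. The use of Lemma 1(b) in Step 2 needs no genericity, and gives (b).

For generic $R$, infinitely many pauses would make Steps 1–4 applicable to all late stages. The bound (11) grows like $8^j$ while $\beta$ grows like $16^j$, which is a contradiction. So (a) holds. Since $\mathcal S$ is finite and $p^{k+1}-p^k\to0$, the sequence converges. ∎

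### A.11 Proof of Theorem 4

(a) We construct a cycle for a limiting piecewise affine iteration and then perturb it.

*Step 1: the instance.* Fix $z>z'>\max(B,0)$ and $p_0=(z,z,z,z')$, so that $L=L(p_0)=\{h:h_1=h_2=h_3\}$. Put
$$\theta=\tfrac12U'(z)(b_2+b_3),\qquad\kappa=\tfrac12U'(z)(b_2-b_3)>0,\qquad m=U'(z)b_4-\theta>0,$$
$$f=(1,-1,0,0),\qquad\bar\lambda=\big(\theta+\tfrac m2,\ \theta+\tfrac m2,\ \theta,\ b_1U'(z')\big),\qquad\lambda^\pm=\bar\lambda\pm\tfrac m2f.$$
Choose a two-dimensional subspace $K\subset\bar\lambda^\perp$ that does not contain the line $L\cap\bar\lambda^\perp$. Then $K\oplus L=\mathbb R^4$. Take $K$ so close to $\{\bar\lambda,f\}^\perp$ that
$$v=\tfrac m2f-\tfrac{3m}4\Pi_Kf$$
satisfies $v_1>v_3>v_2$.

Let the columns of $R_0$ be the vertices of a triangle in $p_0+K$ with $p_0$ in its relative interior. This plane misses the origin, so $R_0^TR_0\succ0$. For $R$ near $R_0$, the triangle $R\mathcal X$ meets $L$ in a single relative interior point $p(R)$. This point and the direction space $K_R$ of the triangle depend continuously on $R$.

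Use the scaled variables $w=p(R)+\tau\hat w$ and $y=p(R)+\tau h$, so that $\lambda=h-\hat w$. For bounded $\hat w,h$ and small $\tau$, the next value of $\hat w$ is
$$\Pi_{K_R}h-\Pi_{K_R^\perp}(h-\hat w).\tag{12}$$

*Step 2: the limiting cycle.* Let $\bar w$ be the unique point of $K-\bar\lambda$ with $\bar w_1-\bar w_3=v_1-v_3$ and $\bar w_2-\bar w_3=v_3-v_2$. The points $w^\pm=\bar w\pm v$ satisfy
$$w_1^+>w_2^+=w_3^+,\qquad w_2^->w_1^-=w_3^-.$$
Put $L_+=\{h_2=h_3\}$ and $L_-=\{h_1=h_3\}$. Substituting $h=\Pi_{L_\pm}\hat w+\lambda^\pm$ in (12), with $R=R_0$, gives the affine maps
$$A_\pm(\hat w)=\Gamma_\pm\hat w+(2\Pi_K-I)\lambda^\pm,\qquad\Gamma_\pm=\Pi_K\Pi_{L_\pm}+\Pi_{K^\perp}\Pi_{L_\pm^\perp}.$$
From $\Pi_K\bar w=\bar w+\bar\lambda$ and $\Pi_Kv=-\frac m4\Pi_Kf$ we obtain $A_\pm(w^\pm)=w^\mp$.

We have $\|\Gamma_\pm\xi\|\le\|\xi\|$. Since $K^\perp\cap L_\pm^\perp=\{0\}$, equality forces $\xi\in K\cap L_\pm$, and then $\Gamma_\pm\xi=\xi$. As $K\cap L_+\cap L_-=\{0\}$, it follows that $\|\Gamma_-\Gamma_+\|<1$.

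*Step 3: the subproblem.* Let $(\hat w,R,\tau)\to(w^+,R_0,0)$. The scaled objective
$$\sigma[\Omega(p(R)+\tau h)-\Omega(p(R))]+\tfrac12\|h-\hat w\|^2$$
converges locally uniformly to $\Omega'(p_0;h)+\frac12\|h-w^+\|^2$. Its global minimizers are bounded, because Lemma 3 places $y$ near $p_0$, where $\hat w-h\in\partial\Omega(y)$ is bounded.

Every minimizer of the limit has $h_1\ge\max(h_2,h_3)$, since otherwise exchanging two coordinates improves it. On that region,
$$\Omega'(p_0;h)=-\langle\lambda^+,h\rangle+\kappa|h_2-h_3|.$$
The unique minimizer of the limit is therefore $w^++\lambda^+$, and $\lambda\to\lambda^+$.

If $h_2\ne h_3$, then $|\lambda_2-\lambda_3|$ would be near $2\kappa$, whereas $\lambda_2^+=\lambda_3^+$. Thus, in a neighborhood of $(w^+,R_0,0)$, every global minimizer satisfies $h_1>h_2=h_3$ and
$$h=\Pi_{L_+}\hat w-\nabla_{L_+}\Omega(p(R)+\tau h).$$
The gradient here tends uniformly to $-\lambda^+$ and is $O(\tau)$-Lipschitz in $h$. The same reasoning applies at $w^-$.

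*Step 4: perturbation.* On fixed small balls about $w^\pm$, the iteration therefore differs from $A_\pm$ by a map whose supremum and Lipschitz constant vanish as $(R,\tau)\to(R_0,0)$. For $R$ near $R_0$ and large $\sigma$, two iterations contract a small ball about $w^+$ into itself. This gives an attracting cycle of period two.

Since $w^1$ is continuous in $(y^0,\lambda^0)$, the cycle attracts an open set of initial points. Its multipliers are near $\lambda^+$ and $\lambda^-$, so (M) fails.

The two multiplier increments on the cycle cancel, so its two values of $p^k$ have the same sum as its two values of $y^k$. In scaled variables, the first and third entries of this sum differ by approximately $2(v_1-v_3)>0$. Hence one value of $p^k$ is at distance between $c\tau$ and $C\tau$ from $p(R)$.

For generic $R$ the set $\mathcal S$ is finite, and Theorem 1 forces $p(R)\in\mathcal S$. For large $\sigma$ it is the stationary point nearest to the cycle, which gives the lower bound.

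(b) At each $p\in P$ other than $r_f\mathbf 1$, the feasible direction $r_f\mathbf 1-p$ has positive entries and a negative directional derivative. So $r_f\mathbf 1$ is the only d-stationary point.

If (M) held, Lemma 6 would give $\bar\lambda$ with $\Omega'(r_f\mathbf 1;h)\ge-\langle\bar\lambda,h\rangle$ for all $h$. The coordinate directions give $\bar\lambda_i\ge b_4U'(r_f)$. The direction $-\mathbf 1$ gives $\sum_i\bar\lambda_i\le U'(r_f)\sum_ib_i$. These inequalities contradict (6). Hence (M) fails, and every stage of Algorithm 2 ends. ∎
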